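# THE NUMBER OF STEPS IN THE DUAL ALGORITHM FOR DISCRETE MOMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Prékopa's dual algorithm computes the sharp bounds for $E[f(\xi)]$ when $\xi$ has $n+1$ known possible values and $m$ known moments, and $f$ has positive divided differences of order $m+1$. We ask how many steps it can take. For the minimization problem with fixed $m$, the worst case over all supports, moments and initial bases is of exact order $n^{\lceil m/4\rceil}$, although the number of dual feasible bases is of order $n^{\lceil m/2\rceil}$. Deleting the most negative component attains this order, and can take a number of steps exponential in $m$ with $n=O(m)$. Deleting the first negative component never takes more than $(m+1)(n-m)$ steps. If the possible values are equally spaced and $m$ is fixed, every rule takes $O(n^2\log n)$ steps.

*AMS subject classifications.* Primary: 90C05, 60E15; Secondary: 44A60, 52B12.

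*Key words and phrases.* Discrete moment problem, dual method, pivot rule, cyclic polytope, monotone path.

## 1. Introduction

Let $\xi$ be a random variable with values in $\{z_0<\cdots<z_n\}$ and with known moments $\mu_l=E[\xi^l]$, $0\le l\le m$, where $m<n$. The sharp bounds for $E[f(\xi)]$ are the optimum values of

$$\min(\max)\sum_{i=0}^n f(z_i)p_i\quad\text{subject to}\quad \sum_{i=0}^n z_i^lp_i=\mu_l\ \ (0\le l\le m),\qquad p_i\ge0. \tag{1.1}$$

Throughout, the divided differences of $f$ of order $m+1$ are assumed positive.

Prékopa (1990; 1993, Theorem 2.1) proved that the dual feasible bases are exactly the sets made up of the end points listed below and $k$ disjoint pairs of neighbouring points taken from the rest of the support.

| | $m$ odd | $m$ even | $k$ |
|---|---|---|---|
| Minimization | none | $z_0$ | $\lceil m/2\rceil$ |
| Maximization | $z_0,z_n$ | $z_n$ | $\lfloor m/2\rfloor$ |

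His algorithm starts from any such basis. While the basic solution has a negative component, it deletes any one point with a negative component and inserts the unique other point that restores the structure. We call one exchange a *step* and a complete execution a *run*. In Prékopa (1993) the algorithm yields the univariate bounds and also optimizes several bivariate ones. It is shown there to be finite. We know of no published analysis of its number of steps.

We exclude the trivial case $k=0$ and write

$$N=n-m,\qquad d=\lceil k/2\rceil .$$

Thus $d=\lceil m/4\rceil$ for minimization and $d=\lceil (m-1)/4\rceil$ for maximization. There are $\binom{N+k}{k}$ dual feasible bases. Let $T(m,n)$ be the greatest length of a run, over all supports, feasible moments and initial bases. Our main result, proved in Sections 3 and 4, is

$$\left(\frac{N}{4d}\right)^{d}\le T(m,n)\le 2\left(\frac{7N}{d}\right)^{d}\qquad\text{for }N\ge 6d. \tag{1.2}$$

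The lower bound holds already for the *greedy rule*, which deletes a point with most negative component, however ties are broken. Section 5 shows that the *least index rule*, which deletes the leftmost point with a negative component, needs at most $2kN$ steps, and that some run has at most $N$ steps. Section 6 treats equally spaced supports.

The structure of the bases is Gale's (1963) evenness condition, so a run is a monotone path on the dual of a cyclic polytope with one facet at infinity. On general polytopes of fixed dimension $D$ with $n$ facets, monotone paths can have order $n^{\lfloor D/2\rfloor}$, which is the order of the largest possible number of vertices (Amenta and Ziegler (1999), extending Klee and Minty (1972)). Pfeifle and Ziegler (2004) showed that no monotone path visits every vertex of a six-dimensional dual cyclic polytope with nine facets. By (1.2), on the polyhedra of the moment problem the exponent itself is halved. The least index rule of Bland (1977) is exponential for general linear programs (Avis and Chvátal (1978)).

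Other methods exist for finding the optimum. Infusino, Kuna, Lebowitz and Speer (2017) and Infusino and Onnis (2026) give recursive procedures for infinite integer supports. Strongly polynomial algorithms for general linear programs have recently been announced (see Li, Tang and Fang (2026) and the work of OpenAI cited there). These methods do not follow the steps studied here.

Two of our ideas are borrowed. Making a smaller problem run repeatedly inside a larger one is the idea of Klee and Minty; here it has to be done with the points and the moments as the only free data. Counting sign changes is the classical tool of the Chebyshev–Markov theory (Karlin and Studden (1966)).

## 2. Pairs, Weights and the Effect of One Step

A *system* consists of a set $Z$ of $2k+N$ real numbers and a linear functional $\Lambda$ on the polynomials of degree less than $2k$. It is *feasible* if $\Lambda(q)=\sum_{x\in Z}p_xq(x)$ with some $p_x\ge0$.

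A *basis* $I=\{x_1<\cdots<x_{2k}\}$ is a union of $k$ disjoint pairs of neighbouring points of $Z$. The point $x_r$ has *rank* $r$, and $\{x_{2i-1},x_{2i}\}$ is *pair* $i$. The $N$ points outside $I$ are *holes*. The *height* $h_i$ is the number of holes to the left of pair $i$, so that $0\le h_1\le\cdots\le h_k\le N$.

Put $P_I(z)=\prod_{x\in I}(z-x)$. The quadratic factor belonging to each pair is nonnegative on $Z$. The *weights* $w_x(I)=w_x(I;\Lambda)$ are defined by

$$\sum_{x\in I}w_x(I)q(x)=\Lambda(q)\quad(\deg q<2k),\qquad w_x(I)=0\quad(x\notin I).$$

Equivalently, for $x\in I$,

$$w_x(I)=\Lambda(\ell_x),\qquad \ell_x(z)=\frac{P_I(z)}{(z-x)P_I'(x)}. \tag{2.1}$$

A basis is *optimal* if its weights are nonnegative.

A step deletes a point $x_r$ of negative weight. Every hole must have an even number of basic points on each side, so the entering point is determined as follows.

- If $r=2i-1$, the nearest hole on the right enters. This is a *right step*. It raises by one the heights of pair $i$ and of the later pairs of equal height.
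- If $r=2i$, the nearest hole on the left enters. This is a *left step*. It lowers by one the heights of pair $i$ and of the earlier pairs of equal height.

If the required hole does not exist, the run ends. This cannot happen in a feasible system, since $\ell_{x_r}$ would then be nonnegative on $Z$.

Each problem (1.1) gives a feasible system. Remove from the support the end points listed in the table. Let $\omega$ be the product of the corresponding factors $z-z_0$ and $z_n-z$, and put $\Lambda(q)=E[\omega(\xi)q(\xi)]$. The component of the basic solution at $x\in I$ is $w_x(I)/\omega(x)$. The component at a removed end point is nonnegative, because its fundamental Lagrange polynomial is nonnegative on the support. Hence the problem and the system have the same runs.

**LEMMA 2.1** *Let a step lead from $I$ to $I'$, and put $Q(z)=\prod_{x\in I\cup I'}(z-x)$. There is a $\theta>0$ such that*

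$$w_x(I')-w_x(I)=\theta/Q'(x),\qquad x\in I\cup I'. \tag{2.2}$$

*Thus the weights increase at the first, third, fifth, … points of $I\cup I'$ and decrease at the others. The entering point receives a positive weight.*

PROOF The difference is supported on $2k+1$ points and annihilates the polynomials of degree less than $2k$. It is therefore a multiple of the divided difference on these points, whose coefficients $1/Q'(x)$ have signs $+,-,\ldots,+$. In both kinds of step the deleted and the entering point occupy odd positions in $I\cup I'$. The deleted weight rises to zero, so $\theta>0$. □

Put $\Phi(I)=\sum_xw_x(I)x^{2k}=\Lambda(z^{2k}-P_I)$. By (2.2) a step increases $\Phi$ by $\theta$, so no basis is repeated. For any two bases,

$$\Phi(J)-\Phi(I)=\Lambda(P_I-P_J)=\sum_{x\in J}w_x(J)P_I(x). \tag{2.3}$$

Consequently an optimal basis maximizes $\Phi$, and a basis whose $2k$ weights are all positive is the only optimal one.

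## 3. An Upper Bound Valid for Every Run

By Lemma 2.1, a step that takes place to the right of a pair increases the weight of the left point of that pair. Such a step cannot create an opportunity for the pair to move right. We can therefore count the moves of the first $d$ pairs without following the others.

**THEOREM 3.1** *Every run has fewer than $2^{d+1}\binom{N+d}{d}$ steps.*

PROOF Give pair $i$ the label

$$\lambda_i=\begin{cases}h_i,&\text{if its left point has negative weight},\\ 2N+1-h_i,&\text{otherwise.}\end{cases}$$

The second value always exceeds the first. Consider a step, and let $i$ be the first pair whose height changes.

For $l<i$, pair $l$ keeps its height and the weight of its left point increases. Hence $\lambda_l$ does not decrease.

The label $\lambda_i$ increases strictly. To see this, let $h$ be the old height of pair $i$. In a right step the old label is $h\le N-1$, and the new one is $h+1$ or $2N-h$. In a left step the new left point of pair $i$ is the entering point, which has positive weight. The new label is then $2N+2-h$, which exceeds both $h$ and $2N+1-h$.

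It follows that $(\lambda_1,\ldots,\lambda_d)$ never decreases lexicographically, and increases whenever one of the first $d$ pairs moves. Since $0\le h_1\le\cdots\le h_d\le N$, this vector has at most $2^d\binom{N+d}{d}$ values. Fewer than that many steps move one of the first $d$ pairs.

The reflection $z\mapsto-z$ gives the same bound for the last $d$ pairs. As $2d\ge k$, every step has been counted. □

REMARK Only the signs in Lemma 2.1 were used. The theorem therefore holds for the same exchange procedure with any $2k\times(2k+N)$ constraint matrix whose maximal minors are positive.

## 4. Problems on Which the Greedy Rule Is Slow

A run of a system is *greedy* if it always deletes a point of smallest weight. Let $e(q)$ denote the coefficient of $z^{2k-1}$ in $q$, where $k$ is the number of pairs in the system at hand. By (2.1),

$$w_x(I;e)=1/P_I'(x). \tag{4.1}$$

We call $(k,N,T)$ *attainable* if there are a system $(Z,\Lambda)$ with $k$ pairs and $N$ holes, and a basis $I_0$, such that

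(a) all $2k$ weights of $I_0$ for $\Lambda$ are positive;

(b) every greedy run for $\Lambda+e$ that starts at $I_0$ has at least $T$ steps.

Thus the highest moment serves as a switch. Raising it starts a long run, and lowering it again brings the algorithm back to $I_0$. Two additional pairs will operate this switch many times. We begin with three observations.

(i) *Perturbation.* Property (b) survives a sufficiently small change of the finitely many numbers $w_x(I;\Lambda+e)$, $x\in I$. Indeed, at a basis with a negative weight the minimum stays negative, and it can be attained only at points where it was attained before.

(ii) *Extra points.* Properties (a) and (b) survive the addition of points outside the convex hull of $Z$. The weights of the old bases, and the first $T$ steps, are unchanged.

(iii) *Feasibility.* Assume (a) and let $B>0$. For large $R$, all functionals $\Lambda+te$ with $|t|\le B$ are feasible on $Z\cup\{-R,R\}$. In fact, the nonnegative point mass $\Delta_t(q)=|t|R^{1-2k}q(R\operatorname{sign}t)$ tends to $te$ as $R\to\infty$, uniformly for $|t|\le B$. So $\Lambda+te-\Delta_t$ eventually has positive weights on $I_0$.

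For a functional $M$ on cubic polynomials and a set $J$ of four nonzero points, put

$$\sigma(J;M)=-\sum_{y\in J}w_y(J;M)/y .$$

Let $\bar\tau$ be $0$ for even $\tau$ and $1$ for odd $\tau$.

**LEMMA 4.1** *Let $p\ge1$ and $k\ge0$ be integers, and let $\zeta>0$. There are a system $(Y,M)$ with two pairs, $2p$ holes and $0\notin Y$, a number $\gamma>0$, and bases $J_0,\ldots,J_{2p}$ with the following properties.*

1. *Each $J_\tau$ consists of a pair of negative points and a pair of positive points. The weights of $J_0$ for $M$ are positive.*
2. *For $\tau<2p$, the minimum of $y^{-2k}w_y(J_\tau;M+\gamma e)$ over $y\in J_\tau$ is negative and is attained at a single point. Deleting this point leads to $J_{\tau+1}$, and the entering point lies on the same side of $0$.*
3. *$|\sigma(J_\tau;M+\gamma e)-\gamma-\bar\tau|<\zeta$ for all $\tau$.*

PROOF For small $\delta>0$ define

$$a_0=b_0=0,\qquad a_{i+1}-a_i=1+2i\delta,\qquad b_{i+1}-b_i=1+(2i+1)\delta .$$

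For small $\eta>0$ let $Y$ consist of $u_i=-1+\eta a_i$ and $v_i=1+\eta b_i$, $0\le i\le p+1$. Put $\gamma=1/(2\eta)$ and

$$J_\tau=\{u_i,u_{i+1},v_l,v_{l+1}\},\qquad i=\lceil\tau/2\rceil,\quad l=\lfloor\tau/2\rfloor .$$

First take $M=0$. By (4.1), the weights of $u_{i+1}$ and $v_{l+1}$ for $\gamma e$ are positive. The quantities in property 2 at $u_i$ and $v_l$ are, respectively,

$$-\frac{\gamma\,(1+O(\eta))}{4\eta\,(1+2i\delta)},\qquad -\frac{\gamma\,(1+O(\eta))}{4\eta\,(1+(2l+1)\delta)} .$$

For fixed $\delta$ and small $\eta$, the first is the smaller if $i=l$, and the second is the smaller if $i=l+1$. This gives property 2.

The partial fraction expansion of $1/P_{J_\tau}$, evaluated at $0$, gives

$$\sigma(J_\tau;\gamma e)=\frac{\gamma}{P_{J_\tau}(0)}=\gamma+\frac{a_i+a_{i+1}-b_l-b_{l+1}}{2}+O(\eta).$$

The middle term tends to $i-l=\bar\tau$ as $\delta\to0$. Choosing first $\delta$ and then $\eta$ small gives property 3.

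Both properties are strict inequalities. They remain true when $M$ is a sufficiently small positive multiple of $q\mapsto\sum_{y\in J_0}q(y)$, and then property 1 holds too. □

**LEMMA 4.2** *If $(k,N,T)$ is attainable and $k,p\ge1$, then $(k+2,\,N+2p+2,\,pT)$ is attainable.*

PROOF Let $Z,\Lambda,I_0$ satisfy (a) and (b). By (i) there is a $\zeta>0$ such that $I_0$ has positive weights for $\Lambda+te$ when $|t|<\zeta$, and every greedy run for $\Lambda+te$ from $I_0$ has at least $T$ steps when $|t-1|<\zeta$.

Apply Lemma 4.1. For a real $c$ put

$$t_*=c+\sigma(J_0;M),\qquad t_\tau=c+\sigma(J_\tau;M+\gamma e).$$

For $c$ in a small open interval around $-\gamma$ we have $|t_\tau-\bar\tau|<\zeta$ for all $\tau$. By (iii), choose $Z^+=Z\cup\{-R,R\}$ so that $\Lambda+t_*e$ and all $\Lambda+t_\tau e$ are feasible on $Z^+$ for every such $c$. By (4.1), each weight of each basis of $Z^+$ for these functionals is a nonconstant affine function of $c$. Fix $c$ in the interval so that none of these weights vanishes.

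*The larger system.* For small $\varepsilon>0$ let $Z'=\varepsilon Z^+\cup Y$. It has $2(k+2)+N+2p+2$ points, and $\varepsilon Z^+$ lies between the negative and the positive part of $Y$. For any functional $H$ on cubics define $\Lambda_H$ by

$$\Lambda_H(z^l)=\varepsilon^{l-2k+1}(\Lambda+ce)(z^l)\quad(0\le l<2k),\qquad \Lambda_H(z^{2k+l})=H(z^l)\quad(0\le l\le3).$$

Note that $\Lambda_{M+\gamma e}=\Lambda_M+\gamma e$.

Let $I$ be a basis of $Z^+$ and $J$ one of the $J_\tau$. Write the weights of $\varepsilon I\cup J$ for $\Lambda_H$ as $\varepsilon^{1-2k}U_x$ at $\varepsilon x$, and as $y^{-2k}V_y$ at $y$. Their defining equations become

$$\sum_{x\in I}U_xx^l+\varepsilon^{2k-1-l}\sum_{y\in J}V_yy^{l-2k}=(\Lambda+ce)(z^l),\qquad 0\le l<2k,$$

$$\varepsilon^{l+1}\sum_{x\in I}U_xx^{2k+l}+\sum_{y\in J}V_yy^l=H(z^l),\qquad 0\le l\le3 .$$

At $\varepsilon=0$ these equations are block triangular with two Vandermonde blocks, hence nonsingular. The only remaining coupling is the term $\sum V_y/y$ in the equation with $l=2k-1$. Therefore, as $\varepsilon\to0$,

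$$V_y\to w_y(J;H),\qquad U_x\to w_x\bigl(I;\Lambda+(c+\sigma(J;H))e\bigr). \tag{4.2}$$

We use (4.2) only for finitely many $I,J$ and for $H\in\{M,M+\gamma e\}$. One sufficiently small $\varepsilon$ thus serves for all that follows.

*The initial basis.* Let $I_*$ be an optimal basis of $(Z^+,\Lambda+t_*e)$. Its weights are positive by the choice of $c$. By (4.2) and property 1, the basis $I_0'=\varepsilon I_*\cup J_0$ has positive weights for $\Lambda_M$.

*The run.* Consider a greedy run for $\Lambda_M+\gamma e$ from $I_0'$, at a basis $\varepsilon I\cup J_\tau$ with $\tau<2p$.

Suppose that $I$ is not optimal for $\Lambda+t_\tau e$. By (4.2), some weight on $\varepsilon I$ is negative and of order $\varepsilon^{1-2k}$, while the weights on $J_\tau$ stay bounded. The deleted point is therefore $\varepsilon x$, where $x$ is a greedy choice in $(Z^+,\Lambda+t_\tau e)$. That system is feasible, so the entering point lies in $\varepsilon Z^+$. The step is a greedy step of the smaller system, and $J_\tau$ is unchanged.

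Suppose that $I$ is optimal for $\Lambda+t_\tau e$. Then all weights on $\varepsilon I$ are positive. By property 2, the step leads to $\varepsilon I\cup J_{\tau+1}$.

The run thus contains, for $\tau=0,\ldots,2p-1$ in turn, a complete greedy run of $(Z^+,\Lambda+t_\tau e)$. For even $\tau$ this run ends at $I_0$, the only optimal basis. For odd $\tau$ it therefore starts at $I_0$, and by (ii) it has at least $T$ steps. There are $p$ odd values of $\tau$. Hence $Z'$, $\Lambda_M/\gamma$ and $I_0'$ satisfy (a) and (b) with $pT$ in place of $T$. □

**THEOREM 4.1** *Let $N\ge4d$. For either problem (1.1) there are a support, feasible moments and a dual feasible initial basis from which the greedy rule, with any resolution of ties, takes at least*

$$\left(\left\lfloor \frac{N}{2d}\right\rfloor-1\right)^{d}$$

*steps.*

PROOF Put $p=\lfloor N/(2d)\rfloor-1$. The triple $(1,p,p)$ is attainable. Take $Z=\{0,\ldots,p+1\}$, $I_0=\{0,1\}$ and $\Lambda(q)=\alpha(q(0)+q(1))$ with small $\alpha>0$. Every basis has weights close to $(-1,1)$ for $\Lambda+e$, so the pair makes $p$ right steps. The triple $(2,2p,p)$ is attainable by Lemma 4.1 with $k=0$, using the functional $M/\gamma$.

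Start from the first triple if $k$ is odd and from the second if $k$ is even, and apply Lemma 4.2 $d-1$ times. Then add two points by (iii) to make $\Lambda+e$ feasible. We obtain a feasible system with $k$ pairs and at most $2d(p+1)\le N$ holes, in which every greedy run from a certain basis has at least $p^d$ steps. By (ii) we may raise the number of holes to $N$.

Let $(p_x)$ be nonnegative masses representing this system. They are not all zero, since some weight is negative. Add the end points required in Section 1, placing $z_0$ at $-R'$ and $z_n$ at $R'$ with $R'$ large. Give $\xi$ probabilities proportional to $p_x/\omega(x)$. Up to a common positive factor, the components of the basic solutions on $I$ are $w_x(I)\omega(0)/\omega(x)$. These tend to $w_x(I)$ as $R'\to\infty$, and (i) completes the proof. □

If $N\ge6d$, then $\lfloor N/(2d)\rfloor-1\ge N/(4d)$ and

$$\binom{N+d}{d}\le\left(\frac{3(N+d)}{d}\right)^d\le\left(\frac{7N}{2d}\right)^d.$$

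Theorems 3.1 and 4.1 now give (1.2). Taking $n=m+6d$ in Theorem 4.1 gives at least $2^d$ greedy steps with $n=O(m)$. The construction uses widely separated scales, and we make no claim about the number of digits in its data.

## 5. Short Runs

In this section and the next the system is feasible.

**LEMMA 5.1** *Let $\Phi(J)>\Phi(I)$ and $D(x)=w_x(J)-w_x(I)$. There are points $t_0<\cdots<t_{2k}$ of $Z$ with $(-1)^sD(t_s)>0$ for all $s$.*

PROOF Let the nonzero values of $D$ have $\rho$ sign changes. Take a monic polynomial $q$ of degree $\rho$ with one zero at each change. Then $\sum D(x)q(x)$ is nonzero and has the sign of the last nonzero value of $D$. Since $D$ annihilates the polynomials of degree less than $2k$, we have $\rho\ge2k$.

If $\rho=2k$, the sum equals $\Phi(J)-\Phi(I)$, so the last sign, and hence the first, is positive. If $\rho>2k$, choose $2k+2$ alternating points and omit the first or the last. □

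Two of the $t_s$ with the same sign are never neighbours in $Z$. They therefore never belong to the same pair of a basis.

**THEOREM 5.1** *The least index rule takes at most $2kN\le(m+1)(n-m)$ steps from any dual feasible basis. On every support there are feasible moments and an initial basis for which it takes $kN$ steps.*

PROOF Let step $\tau$ lead from $I_\tau$ to $I_{\tau+1}$ and delete the point of rank $r_\tau$. We claim that

$$\text{if } r_t \text{ is odd, then } r_s\le r_t\text{ for all } s<t. \tag{5.1}$$

Suppose that $t$ is the first violation, with $r_t=2i-1$. Let $s<t$ be the last index with $r_s\ge2i$. For $s<\tau<t$ we have $r_\tau<r_s$, so $r_\tau$ is even by the choice of $t$, and $r_\tau\le2i-2$. These left steps do not move pairs $i,\ldots,k$.

Let $c$ be the point of rank $2i-1$ in $I_t$. It has the same rank in $I_{s+1}$, and these two bases agree on $[c,\infty)$. Thus $I_s\cup I_t$ has at most $2k-2i+3$ points in $[c,\infty)$.

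Step $s$ retains the first $2i-1$ points of $I_s$, so $c$ is at most the last of them. The weights of $I_s$ are therefore nonnegative up to and including $c$. Those of $I_t$ are nonnegative to the left of $c$ and negative at $c$. Put $D=w(I_t)-w(I_s)$. Then $D(c)<0$.

To the left of $c$, the function $D$ can be positive only on the first $i-1$ pairs of $I_t$, and negative only on the first $i-1$ pairs of $I_s$. At most $2i-2$ of the $2k+1$ points of Lemma 5.1 lie there. Hence exactly $2i-2$ do, and every point of $I_s\cup I_t$ in $[c,\infty)$ is used. This gives $t_{2i-2}=c$ and $D(c)>0$, a contradiction. So (5.1) holds.

If a left step $s$ moves pair $l$, then $r_s\ge2l$. By (5.1) every later right step has rank at least $2l+1$ and does not move pair $l$. Each height therefore first rises and then falls, and changes at most $2N$ times. This proves the upper bound.

For the second assertion, let $\Lambda$ have masses proportional to $\varepsilon,\varepsilon^2,\ldots,\varepsilon^{2k}$ at the first $2k$ points of $Z$, and start with all heights equal to $N$. Suppose that $h_1=\cdots=h_{i-1}=0<h_i$. For small $\varepsilon$ the first $2i-2$ weights are positive. The weights of pair $i$ have the signs of their fundamental polynomials at the $(2i-1)$st point of $Z$, which is a hole. By (2.1) these signs are $+,-$. The rule thus lowers $h_i$ alone by one, and the run has $kN$ steps. □

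Klee (1966) proved the Hirsch bound for the undirected graphs of dual cyclic polytopes. In the present setting a run can always be as short as the undirected distance. List the holes of a basis in increasing order, and let $\operatorname{dist}(I,J)$ be the number of positions in which the lists of $I$ and $J$ differ. A step changes exactly one entry of the list.

**THEOREM 5.2** *Let $J$ be optimal. From every basis $I$ there is a run with at most $\operatorname{dist}(I,J)\le N$ steps. If $J$ is the only optimal basis, no run has fewer than $\operatorname{dist}(I,J)$ steps.*

PROOF It suffices to find, for nonoptimal $I$, a step that reduces $\operatorname{dist}(I,J)$. Apply Lemma 5.1. Since $w(J)\ge0$, the points $t_1,t_3,\ldots,t_{2k-1}$ belong to $I$. Hence $t_{2u-1}$ lies in pair $u$ of $I$.

For $0\le u\le k$, put $\varphi(u)=v$ if $t_{2u}$ is a hole of $J$ with $v$ pairs of $J$ to its left. Put $\varphi(u)=v-\frac12$ if it lies in pair $v$ of $J$. The function $\varphi$ is nondecreasing, has values in $[0,k]$, and takes no noninteger value twice.

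Let $u$ be the least index with $\varphi(u)\le u$. Then $\varphi(u)=u$. This is clear for $u=0$, and otherwise follows from $\varphi(u-1)\ge u-\frac12$.

The point $t=t_{2u}$ is a hole of $J$ and $D(t)>0$, so $w_t(I)<0$. By the location of the odd-indexed points, its rank in $I$ is $2u$ or $2u+1$. In either case, deleting $t$ produces a basis with exactly $2u$ points to the left of $t$, as in $J$. The changed entry of the list of holes now agrees with that of $J$. □

NUMERICAL EXAMPLE The minimization run printed in Section 3 of Prékopa (1993) has $m=3$, $n=20$ and twelve steps. Its heights are as follows.

| Step | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $h_1$ | 6 | 7 | 8 | 7 | 7 | 6 | 5 | 5 | 4 | 4 | 3 | 3 | 3 |
| $h_2$ | 6 | 7 | 8 | 8 | 9 | 9 | 9 | 10 | 10 | 11 | 11 | 12 | 13 |

Once $h_1$ has fallen it never rises again, as the proof of Theorem 3.1 requires. The lists of holes of the initial basis $\{6,7,8,9\}$ and of the unique optimal basis $\{3,4,15,16\}$ differ in positions $4,\ldots,13$. The shortest run therefore has ten steps.

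## 6. Equally Spaced Possible Values

Bounds of Bonferroni type have $z_i=i$. The next theorem shows that for $d\ge3$ the order $n^d$ cannot be reached on such supports.

**THEOREM 6.1** *If $z_0,\ldots,z_n$ are equally spaced, every run has at most $C_mn^2\log n$ steps, where $C_m$ depends only on $m$.*

PROOF After an affine change of variable, $Z$ consists of consecutive integers. Let $J$ be optimal and put

$$F(I)=\Phi(J)-\Phi(I)=\sum_{x\in J}w_x(J)P_I(x).$$

Step $\tau$ lowers $F$ by the number $\theta_\tau$ of Lemma 2.1.

Put $W=\binom{4k}{k}$, and consider successive bases $I_s,\ldots,I_t$ with $t=s+W$. At most $4k$ pairs of neighbours meet $I_t$, so at most $W$ bases consist entirely of such pairs. Some $I_r$ with $s\le r<t$ therefore has a pair $\{a,a+1\}$ disjoint from $I_t$.

The polynomial $q(z)=P_{I_r}(z)/((z-a)(z-a-1))$ is nonnegative on $Z$, and $P_{I_r}\le n^2q$ there. Evaluating $\Lambda(q)$ on $J$ and on $I_r$ gives

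$$F(I_r)/n^2\le\Lambda(q)=\sum_{x\in\{a,a+1\}}w_x(I_r)\,|P_{I_r}'(x)|. \tag{6.1}$$

Follow either point $x$ from $I_r$ until it is first deleted. A step that deletes $\alpha\ne x$ and inserts $\beta$ has $|\alpha-\beta|\le2k$. It multiplies $|P_I'(x)|$ by

$$\frac{|x-\beta|}{|x-\alpha|}\ge\frac1{2k+1}.$$

Also $|Q'(x)|\ge|P_I'(x)|$ in (2.2). Summing (2.2) up to and including the deletion of $x$ yields

$$|w_x(I_r)|\,|P_{I_r}'(x)|\le(2k+1)^W\bigl(F(I_r)-F(I_t)\bigr).$$

With $\kappa=\frac12(2k+1)^{-W}$, inequality (6.1) now gives

$$F(I_{s+W})\le(1-\kappa/n^2)F(I_r)\le(1-\kappa/n^2)F(I_s). \tag{6.2}$$

Each $P_I(x)$ is an integer between $0$ and $n^{2k}$. Considering the largest term of $F(I)$, we see that every positive value of $F$ lies in one of the at most $2k$ intervals

$$\bigl[w_x(J),\ 2kn^{2k}w_x(J)\bigr],\qquad w_x(J)>0 .$$

By (6.2), each interval contains at most $1+\kappa^{-1}n^2\log(2kn^{2k})$ of the numbers $F(I_0),F(I_W),F(I_{2W}),\ldots$. Only the last basis of a run has $F=0$, and the theorem follows. □

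REMARK We do not claim that $n^2\log n$ is sharp, and the constant $C_m$ obtained above grows rapidly with $m$. We leave open whether, for equally spaced values, all runs are bounded by one polynomial in $m$ and $n$.
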